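# Optimal Total Capacity in the Hypergraph Cut Realization of Symmetric Set Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A set function is called symmetric when it does not distinguish a set from its complement. Yamaguchi showed that every symmetric set function on $n$ elements that vanishes at the empty set is the cut capacity function of an undirected hypergraph with real capacities. We determine how large these capacities have to be. For such functions with values in $[-1,1]$, the smallest possible sum of absolute capacities is $\Theta((3\sqrt3/2)^n)$ in the worst case. For functions realizable with hyperedges of size at most $k$, we give a bound in terms of the standard deviation of the function. It is optimal up to a constant factor for even $k$, and up to a factor $O(\sqrt k)$ for odd $k$. We also show that the cone of functions realizable with nonnegative capacities has $2^{\Theta(2^n)}$ facets.

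## 1 Introduction

Which set functions are cut capacity functions? Fujishige and Patkar [5] answered this question for directed graphs, undirected graphs and directed hypergraphs. Yamaguchi [13] treated undirected hypergraphs with real capacities. On an $n$-element set $V$, he showed that every function $f\colon 2^V\to\mathbb R$ with $f(\emptyset)=0$ and $f(X)=f(V\setminus X)$ for all $X$ has a realization, and he characterized the functions for which hyperedges of size at most $k$ suffice. His realizations use the rooted, even and majority *standard forms*, which are bases of the space of such functions. A basis of hyperedges had also been found earlier by Grishukhin [6].

These realizations involve heavy cancellation. A natural measure of it is the *total capacity*, the sum of the absolute values of the capacities. For example, if two distributions on cuts split each hyperedge with probabilities that differ by at most $\eta$, then their expectations of $f$ differ by at most $\eta$ times the total capacity. For functions bounded by $1$, the best of the three constructions in [13] gives total capacity $O((2\sqrt2)^n/\sqrt n)$ (see Remark 1). We are not aware of a better bound in the literature.

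Our main result strengthens the realization theorem of [13] by an optimal bound. Put

$$\rho:=\frac{3\sqrt3}{2}=2.598\ldots.$$

Every symmetric $f$ with $f(\emptyset)=0$ and $|f|\le1$ has a realization of total capacity at most $\rho^n/2$, and some $\{0,1\}$-valued $f$ requires $\Omega(\rho^n)$. More generally, we give a bound for every limit $k$ on the hyperedge size, which is optimal up to a constant factor when $k$ is even or $k=n$ (Theorems 3.1 and 3.2). Without a size limit, integer-valued functions admit integer capacities at an additional cost of $(1+\sqrt2)^n$ (Theorem 3.4).

For nonnegative capacities, Yamaguchi gave necessary conditions and showed that they are not sufficient. Later work [1, 4] studied approximate realizations of symmetric submodular functions. We show that an exact characterization in the style of [5], by linear inequalities in the values of $f$, needs $2^{\Theta(2^n)}$ inequalities. Exponentially many are needed already for hyperedges of size at most five (Theorem 3.5).

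Section 2 fixes the notation and recalls the results of [5, 13] that we need. Section 3 states our results, and Section 4 proves them.

## 2 Preliminaries

### 2.1 Set functions

Let $V$ be a set of size $n\ge2$. Let $\mathcal F$ be the space of functions $f\colon2^V\to\mathbb R$ with $f(\emptyset)=0$ that are *symmetric*, i.e., satisfy $f(X)=f(V\setminus X)$ for all $X\subseteq V$.

For variables $x=(x_i)_{i\in V}$, write $x^E:=\prod_{i\in E}x_i$ and $\chi_S(x):=\prod_{i\in S}(1-2x_i)$. For a polynomial $P$, let $P[E]$ be the coefficient of $x^E$, let $\|P\|$ be the sum of the absolute values of all its coefficients, and put $P^*(x):=P(\mathbf 1-x)$.

A set function $f$ has a unique multilinear extension $F$, which agrees with $f$ at characteristic vectors. Its two expansions

$$F=\sum_{Y\subseteq V}f^{(|Y|)}(Y)\,x^Y=\sum_{S\subseteq V}\hat f(S)\,\chi_S$$

define the Möbius components $f^{(i)}$ used in [5, 13] and the Fourier coefficients $\hat f(S)$. The function $f$ is symmetric if and only if $\hat f(S)=0$ whenever $|S|$ is odd. Define

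$$\mathcal F_k:=\{\,f\in\mathcal F\mid f^{(i)}=\mathbf 0\text{ for all }i>k\,\}.$$

Equivalently, $\mathcal F_k$ consists of the $f\in\mathcal F$ with $\hat f(S)=0$ for $|S|>k$. In particular, $\mathcal F_n=\mathcal F$.

The standard deviation of $f(X)$ for a uniformly random $X\subseteq V$ is

$$\sigma(f)=\Big(\sum_{S\ne\emptyset}\hat f(S)^2\Big)^{1/2}\le\max_X|f(X)|.$$

### 2.2 Hypergraphs

We identify a capacitated hypergraph on $V$ with its *capacity function* $c\colon\{E\subseteq V\mid |E|\ge2\}\to\mathbb R$, where absent hyperedges have capacity $0$. It has *rank at most $k$* if $c(E)=0$ for $|E|>k$. Its *total capacity* is $\|c\|:=\sum_E|c(E)|$, and its *cut capacity function* is

$$\kappa_c(X):=\sum_{E\colon E\cap X\ne\emptyset\ne E\setminus X}c(E).$$

We call $c$ a *realization* of $f$ if $\kappa_c=f$.

Put $P_c:=\sum_Ec(E)x^E$. The multilinear extension of $\kappa_c$ is

$$\sum_Ec(E)\big(1-x^E-(\mathbf 1-x)^E\big)=P_c(\mathbf 1)-P_c-P_c^*.\tag{1}$$

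Substituting $x_i=(1-\chi_{\{i\}})/2$ gives

$$\hat\kappa_c(S)=-\sum_{E\supseteq S}2^{1-|E|}c(E)\qquad(S\neq\emptyset,\ |S|\text{ even}).\tag{2}$$

**Proposition 2.1.** *Let $f\in\mathcal F$ have multilinear extension $F$, and let $P$ be a real multilinear polynomial. The capacity function $c(E):=P[E]$ $(|E|\ge2)$ realizes $f$ if and only if $F+P+P^*$ is constant.*

*Proof.* The terms of $P$ of degree at most one contribute a constant to $P+P^*$. By (1), the condition therefore says that $f-\kappa_c$ is constant. Both functions vanish at $\emptyset$. ∎

### 2.3 Previous work

**Theorem 2.2** (Yamaguchi [13, Theorems 3.1 and 3.2]). *Let $2\le k\le n$. A symmetric set function has a realization of rank at most $k$ if and only if it belongs to $\mathcal F_k$.*

Each $f\in\mathcal F$ has a unique realization in each of the following standard forms [13, Theorems 3.4–3.6].

- The *rooted* form uses the hyperedges containing a fixed vertex $r$. Its capacities are
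$$c(E)=-\sum_{Y\colon r\in Y\subseteq E}(-1)^{|E\setminus Y|}f(Y).\tag{3}$$
- The *even* form uses the hyperedges of even size. For $f\in\mathcal F_k$, this realization has rank at most $k$.
- For odd $n$, a *majority* form uses all but one of the hyperedges of size greater than $n/2$.

The uniqueness in the even form also appears in recent work on learning hypergraphs from cut queries [3].

**Theorem 2.3** (Yamaguchi [13, Theorem 3.3]). *If $f\in\mathcal F$ has a nonnegative realization, then $f$ is nonnegative and submodular, and $(-1)^if^{(i)}\le\mathbf 0$ for $i=1,\dots,n$.*

For directed hypergraphs, Fujishige and Patkar [5] characterized nonnegative realizability by $O(2^n)$ linear inequalities.

## 3 Results

### 3.1 Realizations of small total capacity

For $2\le k\le n$, put

$$B(n,k):=\begin{cases}\dbinom nk&(k\text{ is even})\\[2mm] \dfrac1k\dbinom n{k-1}&(k\text{ is odd}).\end{cases}$$

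Note that $B(n,n)=1$. Our main theorem gives the realizations of Theorem 2.2 together with a bound on their capacities.

**Theorem 3.1.** *Let $2\le k\le n$. Every $f\in\mathcal F_k$ has a realization $c$ of rank at most $k$ with*

$$\|c\|\le\tfrac12\,\rho^k\sqrt{B(n,k)}\;\sigma(f).$$

*In particular, every $f\in\mathcal F$ has a realization with $\|c\|\le\frac12\rho^n\sigma(f)$.*

The realization is given by an explicit integral and depends linearly on $f$. The next theorem shows that nonlinear constructions cannot do substantially better.

**Theorem 3.2.** *There is an absolute constant $\delta>0$ with the following property. For all $2\le k\le n$, there is a nonzero $f\in\mathcal F_k$ such that every realization $c$ of $f$ of rank at most $k$ satisfies*

$$\|c\|\ge\begin{cases}\delta\,\rho^k\sqrt{B(n,k)}\;\sigma(f)&(k\text{ is even or }k=n)\\ \delta\,k^{-1/2}\rho^k\sqrt{B(n,k)}\;\sigma(f)&(\text{otherwise}).\end{cases}$$

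*For $k=n$, one can take $f(X)=|X\cap V_0|\bmod2$, where $V_0\subseteq V$ has size $2\lfloor n/2\rfloor$.*

The last function has $\sigma(f)=1/2$, so the two theorems give the following.

**Corollary 3.3.** *For every $n\ge2$,*

$$\frac\delta2\,\rho^n\ \le\ \max_{f\in\mathcal F,\ |f|\le1}\ \min_{c\colon\kappa_c=f}\|c\|\ \le\ \frac12\,\rho^n .$$

**Remark 1.** The constructions of [13] are exponentially far from this optimum.

- For even $n$ and $f(X)=|X|\bmod 2$, formula (3) gives $|c(E)|=2^{|E|-2}$. The total capacity of the rooted form is thus $(3^{n-1}-1)/2$.
- For odd $n\ge5$, put $h=(n+1)/2$ and consider the majority form that omits a hyperedge of size $h$. The formula in [13, Remark 5] bounds its total capacity by $O(\sum_{j\ge h}\binom nj2^{n-j})=O((2\sqrt2)^n/\sqrt n)$ when $|f|\le1$. This order is attained by the indicator function of $\max\{|X|,n-|X|\}=h+1$, for which $|c(E)|=\binom{|E|}{h+1}$.
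- The even form can need superexponential capacities (see Remark 3).

We do not know whether one fixed standard form attains the order $\rho^n$.

When there is no size limit, integrality costs little, since $1+\sqrt2<\rho$.

**Theorem 3.4.** *Every integer-valued $f\in\mathcal F$ has an integer realization $c$ with $\|c\|\le\frac12\rho^n\sigma(f)+(1+\sqrt2)^n$.*

### 3.2 Nonnegative realizations

Let $\mathcal C_k\subseteq\mathcal F_k$ be the polyhedral cone of functions that have a nonnegative realization of rank at most $k$. It spans $\mathcal F_k$ by Theorem 2.2. Hence its number of facets, denoted by $\Phi(n,k)$, is the least number of linear inequalities that describe it within $\mathcal F_k$ without auxiliary variables.

**Theorem 3.5.** *For $n\ge9$ and $5\le k\le n$, we have*

$$\Phi(n,k)\ge8^{\nu},\qquad\text{where}\quad\nu:=\sum_{i\text{ odd},\ i\le k-4}\binom{n-8}{i}.$$

*In particular, $\Phi(n,5)\ge8^{n-8}$ and $8^{2^{n-9}}\le\Phi(n,n)\le2^{2^n}$.*

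**Remark 2.** The threshold five is exact. As observed in [13, Remark 2], a hyperedge of size three can be replaced by its three pairs, each with half the capacity. For $k\le4$, a function in $\mathcal F_k$ therefore lies in $\mathcal C_k$ if and only if its realization in the even form is nonnegative. This gives $\Phi(n,k)\le\binom n2+\binom n4$.

Theorem 3.2 also shows that the conditions of Theorem 2.3 do not even keep the negative capacities small.

**Corollary 3.6.** *For every $n\ge2$, there is a function $f\in\mathcal F$ with values in $\{0,1,\dots,n^2\}$ that satisfies all the conditions of Theorem 2.3, and such that the negative capacities of any realization of $f$ sum to at most $n^2-\delta\rho^n/6$.*

## 4 Proofs

### 4.1 Functions on a strip

By Proposition 2.1, realizing $f$ means splitting a polynomial into a part with small coefficients in $x$ and a part with small coefficients in $\mathbf 1-x$. The idea of obtaining such a splitting from the two boundary lines of a strip comes from complex interpolation [2]. We use no theorem of that theory, but work with the following explicit functions on $\mathcal S:=\{\zeta\in\mathbb C\mid|\mathrm{Re}\,\zeta|\le\pi/12\}$:

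$$t(\zeta):=\frac{1-\sqrt3\cot2\zeta}{2}=\frac{\sin(2\zeta-\pi/3)}{\sin2\zeta},\qquad w(\zeta):=\tan3\zeta,$$

$$p(\zeta):=\frac{\sqrt3}{2\sin(2\zeta+\pi/3)},\qquad\beta(\zeta):=\frac{p(\zeta)}{t(\zeta)}=\frac{2\sqrt3\sin2\zeta}{4\sin^22\zeta-3}.$$

As motivation, $t$ maps the interior of $\mathcal S$ onto the exterior of the two unit discs centered at $0$ and $1$, and $\rho$ is twice the logarithmic capacity of their union.

**Lemma 4.1.**

(a) *The functions $w,p,\beta$ are holomorphic and bounded on $\mathcal S$. The functions $t$ and $1/w$ have a simple pole at $0$, have no other pole in $\mathcal S$, and are bounded on $\mathcal S$ outside any neighborhood of $0$.*

(b) *We have $t(-\zeta)=1-t(\zeta)$, and $w$ and $\beta$ are odd.*

(c) *For $\zeta=\pi/12+iy$ with $y\in\mathbb R$, we have $|t|=|w|=1$ and*

$$p=\frac{\sqrt3}{2\cosh2y},\qquad\frac{t'}{t}=-A(y),\qquad\frac{w'}{w}=A(y)\,p,\qquad\text{where }A(y):=\frac{4\sqrt3}{4\cosh^22y-3}.$$

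*Proof.* On $\mathcal S$, the functions $\sin(2\zeta\pm\pi/3)$ and $\cos3\zeta$ have no zeros, and $\sin2\zeta$ and $\sin3\zeta$ vanish only at $0$. Together with $|\sin(a+ib)|^2=\sin^2a+\sinh^2b$, this gives (a). Part (b) is read off from the definitions.

For (c), we have $t=\sin(-\pi/6+2iy)/\sin(\pi/6+2iy)$ and $w=\tan(\pi/4+3iy)$, both of modulus one. Also $\sin(2\zeta+\pi/3)=\cosh2y$. Finally,

$$\frac{t'}{t}=\frac{\sqrt3}{\sin2\zeta\,\sin(2\zeta-\pi/3)}=-\frac{\sqrt3}{\sinh^22y+1/4},\qquad\frac{w'}{w}=\frac6{\sin6\zeta}=\frac6{\cosh6y},$$

and $\cosh6y=\cosh2y\,(4\cosh^22y-3)$. ∎

### 4.2 Construction of realizations (Proofs of Theorems 3.1 and 3.4)

We begin with the case $k=n$.

**Lemma 4.2.** *Every $f\in\mathcal F$ has a realization $c$ with $\|c\|\le\frac12\rho^n\sigma(f)$.*

*Proof.* For $\zeta\in\mathcal S$, define two polynomials of degree at most one in a variable $z$:

$$u_\zeta(z):=p-\beta z=\beta\,(t-z),\qquad v_\zeta(z):=\frac\rho w\big(1-u_\zeta(z)\big),$$

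where $p,\beta,t,w$ are evaluated at $\zeta$. Near $0$, we have

$$p=1-\frac{2\zeta}{\sqrt3}+O(\zeta^2),\qquad\beta=-\frac{4\zeta}{\sqrt3}+O(\zeta^2),\qquad w=3\zeta+O(\zeta^2).$$

Thus the singularity of $v_\zeta$ at $\zeta=0$ is removable, and

$$u_0(z)=1,\qquad v_0(z)=\frac{2\rho}{3\sqrt3}(1-2z)=1-2z.$$

By Lemma 4.1(a), the coefficients of $u_\zeta$ and $v_\zeta$ are bounded and holomorphic on $\mathcal S$. By Lemma 4.1(b), we have $u_{-\zeta}(z)=u_\zeta(1-z)$ and $v_{-\zeta}(z)=-v_\zeta(1-z)$.

Now define the multilinear polynomial

$$G_\zeta(x):=\sum_{S\ne\emptyset}\hat f(S)\prod_{j\in S}v_\zeta(x_j)\prod_{j\in V\setminus S}u_\zeta(x_j).$$

Then $G_0=F-\hat f(\emptyset)$. Since only sets $S$ of even size contribute, we also have $G_{-\zeta}=G_\zeta^*$.

The only pole of $6/\sin6\zeta$ in $\mathcal S$ is at $0$, with residue $1$. This function decays exponentially as $|\mathrm{Im}\,\zeta|\to\infty$, and it equals $\pm6/\cosh6y$ at $\zeta=\pm(\pi/12+iy)$. Applying the residue theorem on $\mathcal S$ to each coefficient of $6G_\zeta/\sin6\zeta$ gives

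$$G_0=Q+Q^*,\qquad\text{where}\quad Q:=\frac3\pi\int_{-\infty}^\infty\frac{G_{\pi/12+iy}}{\cosh6y}\,dy.$$

Taking real parts of the coefficients and using Proposition 2.1, we see that $c(E):=-\mathrm{Re}\,Q[E]$ realizes $f$. Since $\frac3\pi\int_{-\infty}^\infty dy/\cosh6y=\frac12$, it remains to show that

$$\|G_\zeta\|\le\rho^n\sigma(f)\qquad\text{for }\mathrm{Re}\,\zeta=\pi/12.\tag{4}$$

Fix such a $\zeta$. By Lemma 4.1(c), we have $|t|=|w|=1$ and $0<p\le\sqrt3/2$. Replacing $x$ by $tx$ does not change $\|G_\zeta\|$, and

$$u_\zeta(tz)=p-pz,\qquad v_\zeta(tz)=\frac\rho w\big((1-p)+pz\big).$$

Let $\mu(E):=p^{|E|}(1-p)^{n-|E|}$, a probability distribution on $2^V$. Put $\xi_j(E):=-1$ if $j\in E$, and $\xi_j(E):=p/(1-p)$ otherwise. The coefficient of $x^E$ in $G_\zeta(tx)$ is then $\mu(E)H(E)$, where

$$H:=\sum_{S\ne\emptyset}\hat f(S)\Big(\frac\rho w\Big)^{|S|}\prod_{j\in V\setminus S}\xi_j.$$

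Under $\mu$, the $\xi_j$ are independent, with mean $0$ and second moment $p/(1-p)$. Their products over distinct sets are therefore orthogonal, as in biased Fourier analysis [9]. Hence

$$\|G_\zeta\|^2=(\mathbb E_\mu|H|)^2\le\mathbb E_\mu|H|^2=\sum_{S\ne\emptyset}\hat f(S)^2\rho^{2|S|}\Big(\frac p{1-p}\Big)^{n-|S|}.$$

Finally, $p/(1-p)\le3+2\sqrt3<27/4=\rho^2$, which proves (4). ∎

*Proof of Theorem 3.1.* Let $f\in\mathcal F_k$ and $d:=2\lfloor k/2\rfloor$. Since $f(\emptyset)=0$, we have $F=\sum_{0<|S|\le d}\hat f(S)(\chi_S-1)$. A set $S$ in this sum lies in exactly $N_S:=\binom{n-|S|}{n-k}$ subsets of $V$ of size $k$, and $N_S\ge\binom{n-d}{n-k}$. For each $K\subseteq V$ of size $k$, let $f_K$ be the set function on $K$ with multilinear extension

$$\sum_{\emptyset\ne S\subseteq K}\frac{\hat f(S)}{N_S}(\chi_S-1).$$

Each $f_K$ is symmetric and vanishes at $\emptyset$, and $f(X)=\sum_Kf_K(X\cap K)$. Realize each $f_K$ on the ground set $K$ by Lemma 4.2, and let $c$ be the sum of these capacity functions. Then $c$ realizes $f$ and has rank at most $k$. By the Cauchy–Schwarz inequality,

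$$\|c\|\le\frac{\rho^k}2\sum_K\sigma(f_K)\le\frac{\rho^k}2\bigg(\binom nk\sum_{0<|S|\le d}\frac{\hat f(S)^2}{N_S}\bigg)^{1/2}\le\frac{\rho^k}2\bigg(\binom nk\Big/\binom{n-d}{n-k}\bigg)^{1/2}\sigma(f).$$

The last quotient equals $B(n,k)$. ∎

*Proof of Theorem 3.4.* We use randomized rounding [10]. Let $c_0$ be the integer realization (3), let $c_1$ be the realization of Lemma 4.2, and put $R:=P_{c_1}-P_{c_0}$. By Proposition 2.1, $R+R^*$ is constant. Hence, up to a constant term,

$$R=\tfrac12(R-R^*)=\sum_E\lambda_E\big(x^E-(\mathbf 1-x)^E\big),\qquad\lambda_E:=R[E]/2.$$

Round the $\lambda_E$ independently to adjacent integers, preserving their expectations. Let $\tilde R$ be the resulting sum. It has integer coefficients and satisfies $\tilde R+\tilde R^*=0$. Thus $c(D):=c_0(D)+\tilde R[D]$ $(|D|\ge2)$ is an integer realization of $f$, and $c(D)$ has expectation $c_1(D)$.

The coefficient of $x^D$ in $x^E-(\mathbf 1-x)^E$ has absolute value at most $2$, and it vanishes unless $D\subseteq E$. Each rounding has variance at most $1/4$, so $c(D)$ has variance at most $2^{n-|D|}$. Therefore

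$$\mathbb E\|c-c_1\|\le\sum_{D\subseteq V}2^{(n-|D|)/2}=(1+\sqrt2)^n,$$

and some outcome satisfies the required bound. ∎

### 4.3 Lower bounds on capacities (Proofs of Theorem 3.2 and Corollary 3.6)

We use van der Corput's lemma in the following form [11, Chapter VIII, §1]: if $\varphi$ is real and smooth on a bounded interval, and $|\varphi''|\ge\lambda>0$ there, then the integral of $e^{i\varphi}$ over that interval has modulus at most $8\lambda^{-1/2}$.

**Lemma 4.3.** *There is an absolute constant $\gamma>0$ with the following property. Let $d\ge1$ and $r\in\{0,1\}$. If univariate polynomials $R_1,R_2$ of degree at most $d+2r$ satisfy*

$$R_1(z)+R_2(1-z)=(1-2z)^d,$$

*then $\|R_1\|+\|R_2\|\ge\gamma\rho^d/d^r$.*

*Proof.* Put $N:=d+2r$ and $m(\zeta):=e^{\zeta^2}\cos6\zeta$. For a polynomial $R$ of degree at most $N$, define

$$\Lambda(R):=\int_{-\infty}^\infty R(t(\zeta))\,w(\zeta)^Nm(\zeta)\,dy\qquad(\zeta=a+iy,\ |a|\le\pi/12).$$

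By Lemma 4.1(a), $R(t)w^N$ is bounded and holomorphic on $\mathcal S$, while $m$ decays like a Gaussian. So $\Lambda$ does not depend on $a$, by Cauchy's theorem. Taking $a=0$ and substituting $y\mapsto-y$, we obtain from Lemma 4.1(b) that

$$\Lambda(R(1-z))=(-1)^N\Lambda(R(z)).\tag{5}$$

We first show that, for an absolute constant $C$,

$$|\Lambda(z^j)|\le C/\sqrt N\qquad(j=0,1,\dots,N).\tag{6}$$

Take $a=\pi/12$. By Lemma 4.1(c), we can write $t^jw^N=e^{i\varphi}$, where $\varphi$ is real and $d\varphi/dy=A(y)(Np-j)$. The variable $\theta:=\int_0^yA$ ranges over a bounded interval, and $d\varphi/d\theta=Np-j$. Consequently,

$$\Big|\frac{d^2\varphi}{d\theta^2}\Big|=\frac{N\,|dp/dy|}{A(y)}=N|\sinh2y|\,\frac{4\cosh^22y-3}{4\cosh^22y}\ge\frac{N|y|}2.$$

For $Y>0$, van der Corput's lemma in the variable $\theta$ shows that

$$J(Y):=\int_Y^\infty e^{i\varphi}A\,dy\qquad\text{satisfies}\qquad|J(Y)|\le8(NY/2)^{-1/2}.$$

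Put $h(y):=m(\pi/12+iy)/A(y)$. This smooth function is independent of $N$ and $j$. It satisfies $h(0)=0$, and both $h$ and $h'$ decay faster than any exponential. Integration by parts gives

$$\Big|\int_0^\infty e^{i\varphi}Ah\,dy\Big|=\Big|\int_0^\infty h'(Y)J(Y)\,dY\Big|\le\frac{8\sqrt2}{\sqrt N}\int_0^\infty\frac{|h'(Y)|}{\sqrt Y}\,dY.$$

The last integral is finite. The range $y<0$ is treated in the same way, and (6) follows.

Next, take $a=0$. On the imaginary axis, $(1-2t)w=\sqrt3\tanh3y/\tanh2y$ and $w^2=-\tanh^23y$. Hence

$$|\Lambda((1-2z)^d)|=\int_{-\infty}^\infty\Big(\frac{\sqrt3\tanh3y}{\tanh2y}\Big)^d(\tanh3y)^{2r}\,e^{-y^2}\cosh6y\,dy,$$

where the integrand is nonnegative. We restrict the integral to $1/(6\sqrt d)\le y\le1/(3\sqrt d)$. In this range,

$$\tanh3y\ge3y(1-3y^2)\ge3y\Big(1-\frac1{3d}\Big)\ge\frac1{3\sqrt d},\qquad\tanh2y\le2y,\qquad e^{-y^2}\cosh6y\ge\frac12.$$

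The first factor of the integrand is thus at least $\rho^d(1-\frac1{3d})^d\ge\frac23\rho^d$, and we obtain

$$|\Lambda((1-2z)^d)|\ge\frac{\rho^d}{18\sqrt d\,(9d)^r}.$$

By (5) and (6), the left-hand side is at most $C(\|R_1\|+\|R_2\|)/\sqrt d$. So we may take $\gamma:=1/(162C)$. ∎

*Proof of Theorem 3.2.* Set $\delta:=\gamma/(4\rho)$. Let $d:=2\lfloor k/2\rfloor$, $r:=k-d$ and $M:=\binom nd$. Let $f(X)$ be the number of $d$-element subsets of $V$ that meet $X$ in an odd number of elements. Its multilinear extension is $\frac12\sum_{|S|=d}(1-\chi_S)$. Thus $f\in\mathcal F_k$ and $\sigma(f)=\sqrt M/2$.

Let $c$ be a realization of rank at most $k$. Setting all variables in (1) equal to $z$ gives

$$\frac M2(1-2z)^d=\frac M2-\sum_Ec(E)+\sum_Ec(E)z^{|E|}+\sum_Ec(E)(1-z)^{|E|}.$$

At $z=1/2$, this reads $M/2=\sum_Ec(E)(1-2^{1-|E|})$, so $M/2\le\|c\|$. The right-hand side above therefore has the form $R_1(z)+R_2(1-z)$, with degrees at most $k\le d+2r$ and $\|R_1\|+\|R_2\|\le4\|c\|$. Lemma 4.3 yields

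$$\|c\|\ge\frac{\gamma M\rho^d}{8d^r}=\frac{\gamma\rho^d}{4d^r}\sqrt M\,\sigma(f).$$

For even $k$, we have $r=0$ and $M=B(n,k)$. For odd $k$, we have $r=1$, $d=k-1$ and $M=kB(n,k)$. This proves the theorem except when $k=n$ is odd.

In that case, write $V_0=V\setminus\{b\}$, choose $a\in V_0$, and let $f$ have the extension $(1-\chi_{V_0})/2$. Let $c$ realize $f$. In (1), set $x_j=z$ for $j\notin\{a,b\}$, and subtract the value at $(x_a,x_b)=(0,1)$ from the value at $(x_a,x_b)=(1,0)$. This operation turns the extension of $f$ into $(1-2z)^{n-2}$. It turns each $x^E$ into $0$ or $\pm z^j$, and each $(\mathbf 1-x)^E$ into $0$ or $\pm(1-z)^j$, where $j\le n-2$. Lemma 4.3 gives $2\|c\|\ge\gamma\rho^{n-2}$. Since $\sigma(f)=1/2$ and $\rho<4$, we conclude that $\|c\|\ge\delta\rho^n\sigma(f)$. ∎

*Proof of Corollary 3.6.* Let $g(X):=|X\cap V_0|\bmod2$ be as in Theorem 3.2, and put

$$f(X):=g(X)+|X|(n-|X|).$$

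The second term is the cut capacity function of the complete graph with unit capacities.

For distinct $a,b\notin X$, the expression $f(X+a)+f(X+b)-f(X)-f(X+a+b)$ receives $2$ from the complete graph and at least $-2$ from $g$. So $f$ is submodular. For $|Y|=i\ge1$, the value $(-1)^ig^{(i)}(Y)$ is $-2^{i-1}$ if $Y\subseteq V_0$, and $0$ otherwise. The complete graph satisfies the sign conditions by Theorem 2.3, and hence so does $f$.

Let $c$ realize $f$, and let $c_+$ and $c_-$ be the absolute sums of its positive and negative capacities. Subtracting the complete graph gives a realization of $g$, so

$$c_++c_-\ge\frac\delta2\rho^n-\binom n2.$$

Averaging $f$ over all sets gives

$$n^2\ge\sum_Ec(E)(1-2^{1-|E|})\ge\frac{c_+}2-c_-.$$

Combining the two inequalities yields $c_-\ge\delta\rho^n/6-n^2$. ∎

### 4.4 Facets of the cone (Proof of Theorem 3.5)

We construct many functions outside $\mathcal C_k$ such that the midpoint of any two lies inside. This method is known from the hiding sets of Kaibel and Weltge [7].

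Define numbers $\varepsilon_j$ by

$$\sum_{j\ge0}\varepsilon_j\frac{z^j}{j!}=\frac2{1+e^z}=1-\tanh\frac z2.$$

Then $\varepsilon_0=1$, and $\varepsilon_j=0$ for even $j>0$. For odd $j$, we have $\varepsilon_j\ne0$, because $2^j|\varepsilon_j|$ is a tangent number. For a set $U$ of odd size, put

$$q_U:=\sum_{D\subseteq U}\varepsilon_{|U\setminus D|}\,x^D.$$

Its only monomial of odd degree is $x^U$. These polynomials are essentially the kernel vectors of [13, Corollary 4.4].

**Lemma 4.4.** *We have $q_U^*=-q_U$. Moreover, every multilinear polynomial $q$ with $q^*=-q$ satisfies*

$$q[\emptyset]=\sum_{|U|\text{ odd}}\varepsilon_{|U|}\,q[U].$$

*Proof.* Setting all variables of $q_U$ equal to $s$ gives the Euler polynomial $e_{|U|}(s)$, where $\sum_je_j(s)z^j/j!=2e^{sz}/(1+e^z)$. This generating function is invariant under $(s,z)\mapsto(1-s,-z)$, so $e_j(1-s)=(-1)^je_j(s)$. Thus $q_U+q_U^*$ vanishes on the diagonal. It is multilinear and invariant under permutations of $U$, and hence it is zero.

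If $q^*=-q$, then $R:=q-\sum_Uq[U]q_U$ satisfies $R^*=-R$ and has only monomials of even degree. If $R$ were nonzero, then $R^*$ and $R$ would have the same terms of highest degree, a contradiction. So $R=0$, and the constant terms give the formula. ∎

**Remark 3.** For odd $n$, Proposition 2.1 applied to $x^V-q_V$ shows that the even form realizes a single unit hyperedge $V$ with the capacities $-\varepsilon_{n-|E|}$. These are superexponential for small $E$, since $|\varepsilon_j|\sim4\,j!/\pi^{j+1}$ for odd $j$.

Now let $n\ge9$. Fix disjoint pairs $Z_\ell=\{a_\ell,b_\ell\}\subseteq V$ for $\ell=1,\dots,4$. Let $Z$ be their union, and put $W:=V\setminus Z$. A *transversal* is a set $T\subseteq Z$ containing exactly one element of each pair. Its *sign* is $\mathrm{sgn}(T):=(-1)^{|T\cap\{b_1,\dots,b_4\}|}$, and there are eight transversals of each sign. Put

$$\mathcal H:=\{\,T\cup D\mid T\text{ is a transversal},\ D\subseteq W\,\}.$$

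The doubling of vertices here resembles the Lawrence lifting of polytope theory [14].

**Lemma 4.5.** *If $c_0$ is supported on $\mathcal H$, then so is every nonnegative $c$ with $\kappa_c=\kappa_{c_0}$.*

*Proof.* By (2) with $S=Z_\ell$, no hyperedge in the support of $c$ contains a pair $Z_\ell$. For a hyperedge $E$, write $i=|E\cap Z|$ and $j=|E\cap W|$, and define

$$\psi(E):=\binom{i+j}2-6\binom i4-j\binom i3-\binom j2\binom i4.$$

Each term is a multiple of the number of subsets of $E$ in a fixed family of nonempty sets of even size. By (2), the sum $\sum_E2^{1-|E|}c(E)\psi(E)$ therefore depends only on $\kappa_c$.

For $i=4$, we have $\psi(E)=0$, so this sum is zero for $c_0$, and hence also for $c$. For $i=3$, we have $\psi(E)=3+2j+\binom j2>0$. For $i\le2$, we have $\psi(E)=\binom{|E|}2>0$. Every hyperedge in the support of $c$ has $i\le4$, so it must have $i=4$. It thus belongs to $\mathcal H$. ∎

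**Lemma 4.6.** *A capacity function $c$ supported on $\mathcal H$ satisfies $\kappa_c=\mathbf 0$ if and only if*

$$c(T\cup D)=\mathrm{sgn}(T)\,q[D]$$

*for some multilinear polynomial $q$ in the variables of $W$ with $q^*=-q$.*

*Proof.* The displayed formula says that $P_c=\Delta q$, where $\Delta:=\prod_{\ell=1}^4(x_{a_\ell}-x_{b_\ell})$. Since $\Delta^*=\Delta$, the condition is sufficient by (1).

Conversely, suppose that $\kappa_c=\mathbf 0$, so that $P_c+P_c^*$ is constant. The polynomial $P_c$ vanishes when both variables of some pair are $0$, and $P_c^*$ vanishes when both are $1$. Setting the variables of $Z_1$ to $0$ and those of $Z_2$ to $1$ shows that the constant is zero. Hence $P_c$ also vanishes when $x_{a_\ell}=x_{b_\ell}=1$. This means that $c$ changes sign when $a_\ell$ and $b_\ell$ are exchanged. As this holds for each $\ell$, we get $P_c=\Delta q$, and $P_c^*=-P_c$ gives $q^*=-q$. ∎

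*Proof of Theorem 3.5.* Let $\mathcal U$ be the family of subsets of $W$ whose size is odd and at most $k-4$, so that $|\mathcal U|=\nu$. A *selection* $\alpha$ assigns to each $U\in\mathcal U$ a transversal $\alpha(U)$ with the same sign as $\varepsilon_{|U|}$. There are $8^\nu$ selections.

Fix a transversal $T_0$ of sign $-1$, and put $L:=2\max\{|\varepsilon_i/\varepsilon_j|\mid i,j\le n,\ j\text{ odd}\}$. For each selection $\alpha$, define

$$c_\alpha(E):=\begin{cases}-1&(E=T_0)\\0&(E=\alpha(U)\cup U\text{ for some }U\in\mathcal U)\\L&(E\text{ is any other member of }\mathcal H\text{ of size at most }k)\\0&(\text{otherwise}),\end{cases}$$

and let $f_\alpha:=\kappa_{c_\alpha}\in\mathcal F_k$.

We claim that $f_\alpha\notin\mathcal C_k$. Suppose that $c\ge\mathbf 0$ realizes $f_\alpha$. By Lemmas 4.5 and 4.6,

$$c(T\cup D)=c_\alpha(T\cup D)+\mathrm{sgn}(T)\,q[D]$$

for some $q$ with $q^*=-q$. For every $U\subseteq W$ of odd size, there is a transversal $T$ with the sign of $\varepsilon_{|U|}$ and with $c_\alpha(T\cup U)=0$. Indeed, we can take $\alpha(U)$ if $U\in\mathcal U$, and any transversal of that sign otherwise. Hence $\varepsilon_{|U|}q[U]\ge0$ for all such $U$, and Lemma 4.4 gives $q[\emptyset]\ge0$. But then $c(T_0)=-1-q[\emptyset]<0$, a contradiction.

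Next, we claim that $(f_\alpha+f_{\alpha'})/2\in\mathcal C_k$ whenever $\alpha\ne\alpha'$. Choose $U\in\mathcal U$ with $\alpha(U)\ne\alpha'(U)$. The only negative value of $\bar c:=(c_\alpha+c_{\alpha'})/2$ is $\bar c(T_0)=-1$. Add to $\bar c$ the capacity function that Lemma 4.6 associates with $q:=-q_U/\varepsilon_{|U|}$. This preserves the cut capacity function, and the rank remains at most $k$.

Since $q[\emptyset]=-1$, the capacity of $T_0$ becomes $0$. Every other hyperedge that changes has the form $T\cup D$, where either $D=U$, or $D\subset U$ has even size. On these hyperedges $\bar c\ge L/2$, while the change has absolute value at most $L/2$. The resulting realization is nonnegative, which proves the claim.

Consider any system of linear inequalities describing $\mathcal C_k$ within $\mathcal F_k$. Each $f_\alpha$ violates one of them. No inequality is violated by both $f_\alpha$ and $f_{\alpha'}$ with $\alpha\neq\alpha'$, since their midpoint would violate it too. Therefore $\Phi(n,k)\ge8^\nu$. For $k=5$ we have $\nu=n-8$, and for $k=n$ we have $\nu=2^{n-9}$.

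Finally, $\mathcal C_n$ is generated by fewer than $2^n$ vectors, and each facet is determined by the generators that it contains. Hence $\Phi(n,n)\le2^{2^n}$. ∎
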